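# Polynomial-Time Risk Audits from Weak Labels: A Row-Space Dichotomy Under a Lattice Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak labels confine the clean risk of a predictor to a sharp interval, which can be a single point even when no corrected loss exists. We ask when a polynomial-time audit can attain this interval, for a fixed, known, finite channel. Assuming that continuous learning with errors is hard, we answer this for every channel and loss.

Either both sharp endpoints are always means of fixed corrected losses, or no polynomial-time honest audit comes within $d^{-\eta}$ of the sharp interval, for any $\eta>0$. The lower bound holds within a correctly specified multinomial logistic model on $[-1,1]^d$, with arbitrary covariate law and coefficients up to $d^{\log d}$. Polynomially many samples suffice in this model if computation is unrestricted. When the channel's columns are distinct and in convex position, the tractable case is exactly the row-space condition.

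Under the same assumption, for any channel with distinct columns, the worst-case length of efficient honest intervals is twice the sup-norm distance from the loss to the row space. This length is needed even at point-identified Gaussian single-index laws.

Finally, and unconditionally, every distribution-free honest audit can be converted into a learner of dual certificates. In expectation the learner loses only the audit's miscoverage level and a chosen tolerance. It uses unlabeled covariates and quadratically many weak labels, and the quadratic dependence cannot be improved.

## 1 Introduction

An evaluator observes covariates $X$ and a weak label $Z$, generated from an unseen clean label $Y$ through a channel $K$. If the loss vector satisfies

$$K^\top g=L, \tag{1.1}$$

then the average of $g(Z)$ estimates the clean risk (Natarajan et al., 2013; Patrini et al., 2017). This is the row-space condition.

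Anonymous (under review) shows that identification needs less. What matters at a covariate value $x$ is the *observed fiber*, the set of clean posteriors that produce the conditional law of $Z$. Optimizing the loss over each fiber and integrating gives the sharp identified interval, which can collapse to a point when (1.1) fails. That paper gives honest inference on finitely many prescribed strata and leaves general covariates open.

With many covariates, the evaluator must also discover which of them narrow the fibers. Existing covariate-assisted methods leave this task to a first-stage learner and are sharp when that learner is accurate. We ask whether any efficient method can do the whole job. Under a standard lattice assumption, it can be done only when row-space methods already give the sharp interval.

**Contributions.** The main result, Theorem 3.3, divides all channel–loss pairs by a linear feasibility test. On one side, two sample averages attain the sharp interval. On the other, the interval is statistically attainable but computationally out of reach, even for a logistic model of the clean label. For classification error, the tractable channels are exactly those that merge classes and then apply noise of full column rank.

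The proof uses a reduction that erases the label away from a hidden hyperplane without knowing where that hyperplane lies. The same reduction gives lattice-based hardness of multiclass linear classification under a fixed, known noise matrix.

Two further results describe what efficient audits can achieve. Theorem 4.1 gives their exact worst-case length. Theorem 5.1 shows that learned dual certificates can match every distribution-free honest audit, with optimal quadratic overhead in labels.

**Scope.** The channel is known and does not depend on $x$, and source and target populations coincide. The lower bounds therefore also apply to more general audit problems that contain this case.

## 2 Setup

Clean labels lie in $[k]$ and weak labels in $[J]$. The channel $K$ is a fixed, rational, column-stochastic matrix with columns $c_1,\dots,c_k$. Given $(X,Y)$, the weak label has law $c_Y$. Write

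$$p_x=P(Y=\cdot\mid X=x),\qquad r_x=Kp_x,\qquad F=K\Delta_k .$$

The predictor supplies a loss vector $L(x)$ from a fixed finite set $\mathcal L\subset[0,1]^k$ of rational vectors. Constant predictors are allowed. The clean risk is $R=\mathbb E[L(X)^\top p_X]$. For $r\in F$, define

$$\varphi_L^-(r)=\min_{p\in\Delta_k:\,Kp=r}L^\top p,\qquad \varphi_L^+(r)=\max_{p\in\Delta_k:\,Kp=r}L^\top p. \tag{2.1}$$

The sharp interval is $[\theta^-,\theta^+]$, where $\theta^\pm=\mathbb E\,\varphi^\pm_{L(X)}(r_X)$. Each endpoint is the risk of a clean law with the same observable law (Anonymous, Theorem 3.1).

Linear programming duality gives

$$\varphi_L^-(r)=\max\{a^\top r:K^\top a\le L\}. \tag{2.2}$$

Choosing among the finitely many bases gives a measurable maximizer $a(r,L)$ with $\|a(r,L)\|_\infty\le C_K$, uniformly over $r\in F$ and $L\in[0,1]^k$. In particular, $\varphi_L^-$ is convex, piecewise linear and Lipschitz.

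A *certificate* is a bounded measurable map $x\mapsto a_x\in\mathbb R^J$ with $K^\top a_x\le L(x)$. Its value $v_P(a)=\mathbb E\,a_X(Z)$ is at most $\theta^-$. Statements about upper endpoints follow on replacing $L$ by $\mathbf 1-L$.

An *audit* is a randomized algorithm that receives independent observations $(X_i,L(X_i),Z_i)$ and returns $[\ell,u]\subseteq[0,1]$. On a given class of clean laws, it is:

- *honest at level $1-\alpha$* if $\mathbb P(\ell\le R\le u)\ge1-\alpha$ throughout the class;
- *$\varepsilon$-sharp* if $\mathbb P(\ell\ge\theta^--\varepsilon,\ u\le\theta^++\varepsilon)\ge0.9$ throughout the class.

Unless stated otherwise, $\alpha=0.1$ and constants may depend on $K$ and $\mathcal L$. Real inputs are read to polynomial precision, and we suppress rounding.

Let $\mathcal M_d$ be the class of laws with an arbitrary covariate distribution on $[-1,1]^d$ and

$$p_x(y)=\frac{e^{s_y(x)}}{\sum_j e^{s_j(x)}}, \tag{2.3}$$

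where the scores $s_y$ are affine with coefficients at most $d^{\log d}$ in absolute value.

**Assumption 2.1 (Continuous learning with errors).** *Let $\gamma=2\sqrt n$ and $\beta=n^{-c}$. Draw a hidden unit vector $w\in\mathbb R^n$ uniformly. A sample is a pair $(V,U)$, where $V$ has density $e^{-\pi\|v\|^2}$ and $U\in[-\frac12,\frac12)$. In the planted case,*

$$U\equiv\gamma\langle w,V\rangle+\zeta\pmod 1,$$

*where $\zeta$ is independent with density $\beta^{-1}e^{-\pi t^2/\beta^2}$. In the null case, $U$ is uniform and independent of $V$. For every fixed $c>0$, every polynomial-time algorithm given independent samples distinguishes the two cases with advantage $o(1)$.*

For these parameters, Bruna et al. (2021) give a polynomial-time quantum reduction to this problem from the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors.

## 3 The Computational Dichotomy

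**Definition 3.1 (Flat pair).** *The pair $(K,L)$ is flat if there are $g^-,g^+\in\mathbb R^J$ with $\varphi_L^\pm(r)=(g^\pm)^\top r$ for all $r\in F$.*

Since $\mathbf 1^\top r=1$ on $F$, this says that both endpoint functions are affine. The sharp endpoints are then the risks of the two row-space losses $K^\top g^-$ and $K^\top g^+$.

**Proposition 3.2 (Recognizing flat pairs).**

1. *The pair $(K,L)$ is flat if and only if there are $g^\pm$ such that $K^\top g^-\le L\le K^\top g^+$ and, at every vertex $v$ of $F$,*
$$(g^-)^\top v=\min_{y:\,c_y=v}L_y,\qquad (g^+)^\top v=\max_{y:\,c_y=v}L_y .$$
2. *If the columns are distinct vertices of $F$, then $(K,L)$ is flat if and only if $L\in\mathrm{Row}(K)$.*
3. *All the zero–one losses $\mathbf 1-e_y$ give flat pairs if and only if the distinct columns of $K$ are linearly independent.*

**Theorem 3.3 (Dichotomy).** *Fix $K$ and $\mathcal L$.*

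1. *If $(K,L)$ is flat for every $L\in\mathcal L$, then a linear-time audit with $O(\varepsilon^{-2})$ samples is honest and $\varepsilon$-sharp over all laws.*
2. *Otherwise, under Assumption 2.1 and for every $\eta>0$, no audit running in time polynomial in $d$ is both honest and $d^{-\eta}$-sharp on $\mathcal M_d$ for all large $d$.*
3. *In either case, an audit with unrestricted computation and $O(d\varepsilon^{-4})$ samples is honest over all laws and $\varepsilon$-sharp on $\mathcal M_d$.*

Part 2 requires coverage only inside the logistic model, so it applies to an evaluator who trusts that model completely. It also rules out efficient estimation of the two endpoints to every inverse-polynomial accuracy, since such estimates could be widened into an honest, sharp interval.

**Example 3.4 (Two hard channels).** The running example of Anonymous has columns $(1,0)$, $(0,1)$, $(\frac12,\frac12)$ and loss $L=(0,0,1)$. Its upper endpoint is $2\min(r_1,r_2)$, so part 2 applies.

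For a second example, let $Y=(Y_0,Y_1)$ be binary potential outcomes in a trial with a fair-coin treatment $T$, and let $Z=(T,Y_T)$. The four columns are distinct vertices satisfying $c_{00}+c_{11}=c_{01}+c_{10}$. The indicator of $Y=(1,0)$ violates this relation. Hence part 2 applies to the sharp covariate-assisted Fréchet bounds on the fraction harmed by treatment, even when the four response types follow a logistic model.

Failure of flatness supplies two posteriors with disjoint supports in one fiber. The next result turns any such pair into a hard instance.

**Proposition 3.5 (Erasure reduction).** *Let $p,q\in\Delta_k$ be rational, with disjoint supports and $Kp=Kq=r_0$. Fix an integer $A\ge1$ and set $\beta=n^{-A-4}$. There is a randomized polynomial-time map, not depending on $w$, from a sample $(V,U)$ to a pair*

$$(X,Z)\in[-1,1]^{(n+1)(n+2)}\times[J]$$

*with the following properties for large $n$, uniformly in $w$.*

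1. *In the null case, the output is within total variation $O(n^{-A-1})$ of a law in which $Z\sim r_0$ is independent of $X$.*
2. *In the planted case, it is within $O(n^{-A-1})$ of the observable law of a logistic law $P_w$ with coefficients $n^{O(A)}$.*
3. *Under $P_w$, except with probability $e^{-\Omega(n)}$, the posterior $p_X$ is within $e^{-\Omega(n)}$ of a random vector that equals $e_y$ with probability $\mu p_y$ and $q$ with probability $1-\mu$. Here $\mu\ge1/(3\sqrt n)$.*

*If $q$ is a point mass, the same holds with the label of highest score in place of the logistic draw.*

Planted samples lie close to a stack of parallel hyperplanes. Multiplying a sample by a random scalar fixes the hyperplane through the origin and smears all the others. The reduction then encodes a label by a tiny translation. On the fixed hyperplane the translation determines the label, while everywhere else it is statistically lost. The erased labels look exactly like draws from $q$, because $Kp=Kq$.

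**Corollary 3.6 (Learning through a known channel).** *Suppose one column of $K$ is a convex combination of columns different from it. Let $Y=\arg\max_y s_y(X)$, with covariates and scores as in $\mathcal M_d$. Under Assumption 2.1, for every $\eta>0$, no polynomial-time algorithm using weak labels can guarantee a polynomial-time classifier of clean error at most $d^{-\eta}$ with probability $0.9$.*

Three classes suffice, as the first channel of Example 3.4 shows.

## 4 Why Distance to the Row Space Sets the Worst-Case Length

For single-index labels, the loss caused by limited computation can be computed exactly. Fix one loss vector $L$ and put

$$\omega=2\min_g\|L-K^\top g\|_\infty . \tag{4.1}$$

**Theorem 4.1 (Exact worst-case length).** *A linear-time audit with $m$ samples is honest over all laws and has length at most $\omega+O(m^{-1/2})$.*

*Suppose the columns of $K$ are distinct. There is a step function $\psi:\mathbb R\to[k]$ of period one such that the laws*

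$$X\sim N\big(0,I_d/(2\pi)\big),\qquad Y=\psi\big(2\sqrt d\,\langle w,X\rangle\big),\qquad\|w\|=1, \tag{4.2}$$

*have the following properties.*

1. *Every observed fiber is a singleton, so the risk is point identified.*
2. *An audit with unrestricted computation and $O(d\varepsilon^{-2}\log(2d/\varepsilon))$ samples is honest over all laws and has length at most $\varepsilon$ with probability $0.9$ under (4.2).*
3. *Under Assumption 2.1, consider any polynomial-time audit that is honest at level $1-\alpha$ whenever $Y$ is independent of $X$. Under (4.2) with uniformly random $w$, its length is at least $\omega$ with probability at least $1-2\alpha-o(1)$.*

At these laws the fiber identifies the risk. Yet an efficient honest audit does no better than correcting the nearest row-space loss and adding its worst-case bias.

## 5 Certificates from Audits

A natural audit learns a certificate on one sample and averages it on another. The next theorem shows that this method loses at most a polynomial factor against any distribution-free alternative. It needs no hardness assumption. The covariate space is arbitrary, and $L(x)$ may be any known measurable map into $[0,1]^k$.

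**Theorem 5.1 (Certificates are complete).** *Suppose an audit with $m$ samples is honest at level $1-\alpha$ over all clean laws with covariate marginal $P_X$. For each $\varepsilon\in(0,1)$, there is a procedure that uses the audit as a black box and returns a certificate $\widehat a$, bounded by $C_K$, such that every such law $P$ satisfies*

$$\mathbb E\,v_P(\widehat a)\ \ge\ \mathbb E_P[\ell]-\alpha-\varepsilon . \tag{5.1}$$

*It uses $O(m^2/\varepsilon^2)$ weakly labeled observations. The numbers of unlabeled covariates, audit calls and other operations needed to construct and evaluate $\widehat a$ are polynomial in $m/\varepsilon$. All constants depend only on $K$.*

**Proposition 5.2 (The square is necessary).** *Suppose $\varphi_L^-$ is not affine. There is $\kappa>0$ such that, for each $\alpha\in(0,1)$, some $c>0$ has the following property for all large $m$.*

*There are a finite covariate law and a polynomial-time audit with $m$ samples, honest at level $1-\alpha$ over all clean laws with that marginal. Every certificate learner with at most $cm^2$ weakly labeled observations satisfies*

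$$\mathbb E\,v_P(\widehat a)\le\mathbb E_P[\ell]-\kappa$$

*for one of these laws, regardless of its computation and unlabeled data.*

## 6 Related Work

**Partial identification.** The fiber formulation and its certificates are taken from Anonymous. Polo et al. (2024) also bound performance under weak supervision. Ji et al. (2023) develop inference from learned dual variables, and Ben-Michael (2025) and Khandamiryan and Semenova (2026) study general conditional linear programs. The sharpness guarantees of these methods rest on accurate nuisance estimates. Theorem 3.3 determines when no efficient procedure can deliver sharpness, and Theorem 5.1 is a converse to the learned-dual approach.

**Hardness under label noise.** Fotakis et al. (2021) give efficient learners when coarse labels preserve enough information about the clean label distribution. The closest lower bound is due to Diakonikolas, Ma, Ren and Tzamos (2025). They prove statistical-query hardness of multiclass linear classification when one label's noise distribution is a mixture of the others.

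The geometry of slightly displaced thin layers, with a mixture label elsewhere, is theirs. Proposition 3.5 realizes it through a reduction that applies to all polynomial-time algorithms, and Theorem 3.3 covers every non-flat pair. Their bound is unconditional within its model of computation, whereas ours needs Assumption 2.1.

Lattice reductions are known for halfspaces with Massart or agnostic noise (Diakonikolas et al., 2022; Tiegel, 2023), and the former also rescales samples at random. Those models let the noise vary with $x$. Here the reduction must reproduce one fixed channel, which is why erasure is needed. The quadratic lift follows Klivans and Sherstov (2009). The lower bound in Theorem 4.1 is a short adaptation of the periodic-label reduction of Song et al. (2021).

**Learning and refutation.** Vadhan (2017) and Kothari and Livni (2018) convert refutation into learning by hybrid arguments and boosting. The latter conversion uses a cubic number of labeled examples. Theorem 5.1 treats general fiber bounds and, given unlabeled data, needs a quadratic number. Its proof draws on relative-entropy arguments for pseudoentropy (Vadhan and Zheng, 2012) and on the combination of calibration and indistinguishability in Gopalan et al. (2023). That evaluation can need only the square root of the learning sample size was shown in other models by Kong and Valiant (2018).

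## 7 Limitations

The computational lower bounds are conditional and concern worst-case laws. In the logistic model we prove a gap of $d^{-\eta}$ for every $\eta>0$, but not a constant gap. The constant gap in Theorem 4.1 uses an oscillating label rule.

The logistic instances have polynomially large coefficients, with an exponent that depends on the audit being refuted. We therefore do not exclude algorithms whose running time is polynomial in the magnitude of the coefficients. Nor do we exclude algorithms for logistic models with restricted covariate laws.

## References

Anonymous. Target-risk identification and honest inference from weak labels: The observed fiber, not the row space. Manuscript under review.

E. Ben-Michael. Partial identification via conditional linear programs: Estimation and policy learning. arXiv:2506.12215, 2025.

J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

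I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. *ICML*, 2025.

D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Efficient algorithms for learning from coarse labels. *COLT*, 2021.

P. Gopalan, L. Hu, M. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

W. Ji, L. Lei, and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.

G. Khandamiryan and V. Semenova. Adaptive estimation of aggregated values of conditional linear programs. arXiv:2606.08359, 2026.

A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 2009.

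W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

P. Kothari and R. Livni. Improper learning by refuting. *ITCS*, 2018.

N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.

F. M. Polo, S. Maity, M. Yurochkin, M. Banerjee, and Y. Sun. Weak supervision performance evaluation via partial identification. *NeurIPS*, 2024.

M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

S. Vadhan. On learning vs. refutation. *COLT*, 2017.

S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. *STOC*, 2012.

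A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Proofs

### A.1 Proof of Proposition 3.2

The fiber over a vertex $v$ consists of the distributions supported on $\{y:c_y=v\}$. Also, $\varphi_L^-(c_y)\le L_y\le\varphi_L^+(c_y)$ for every $y$. Thus flatness implies the stated system.

Conversely, feasibility of $g^-$ gives $(g^-)^\top r\le\varphi_L^-(r)$. Equality at the vertices and convexity give the reverse inequality. The upper endpoint is symmetric. This proves part 1, and part 2 is a special case.

If the distinct columns are linearly independent, they are all vertices and the system is solvable for every loss. Conversely, suppose $(K,\mathbf 1-e_y)$ is flat and put $h=\mathbf 1-g^-$. Then $h^\top c_y\ge1$, and $h^\top v=\mathbf 1\{v=c_y\}$ at each vertex $v$. Hence $c_y$ is a vertex, since otherwise $h$ would vanish on $F$. If this holds for every $y$, each distinct column has a linear functional equal to one on it and zero on the others. They are therefore independent. ∎

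### A.2 Proof of Proposition 3.5

**Step 1: the map.** Put $\delta=n^{-A-3}$, so that $\beta=\delta/n$. Given $(V,U)$, independently draw $S$ uniformly from $[1,2]$ and $B\sim p$. Draw $Z\sim c_B$ and set

$$\xi=S\,(V,U)-\delta B\,e_{n+1},\qquad X=\Phi(\xi).$$

Here $\Phi(\xi)$ lists the entries of $n^{-2}\xi$ and $n^{-2}\xi\xi^\top$, clipped to $[-1,1]$.

In the null case, given $(V,S)$, the coordinate $SU$ is uniform on an interval of length at least one. Removing the translation changes the joint law by at most $k\delta$ and makes $X$ independent of $Z\sim r_0$. This proves part 1.

In the planted case, put

$$G=\gamma\langle w,V\rangle,\qquad I=\lfloor G+\zeta+\tfrac12\rfloor,$$

so that $U=G+\zeta-I$. The density of $G+\zeta$ is $\sigma^{-1}e^{-\pi t^2/\sigma^2}$ with $\sigma^2=4n+\beta^2$. Hence $\mu:=\mathbb P(I=0)\ge1/(3\sqrt n)$ for large $n$. Define

$$\xi^\circ=S\,(V,U)-\delta B\,\mathbf 1\{I=0\}\,e_{n+1}.$$

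**Step 2: erasure.** We show that

$$\mathrm{TV}\big((\xi,B),(\xi^\circ,B)\big)\le O(n^2\delta)+e^{-\Omega(n)}. \tag{A.1}$$

Condition on $B$ and on $\zeta$. We may assume $|\zeta|\le\frac12$, since the complement has probability $e^{-\Omega(n)}$. For an integer $i\ne0$, put

$$h=\frac{\delta B}{i-\zeta},\qquad \Psi_i(v,s)=\big(v,\ \gamma\langle w,v\rangle-s(i-\zeta)\big).$$

Then $|h|\le2k\delta$. On $\{I=i\}$,

$$\xi^\circ=\Psi_i(SV,S),\qquad \xi=\Psi_i(SV,S+h). \tag{A.2}$$

Thus the translation amounts to a small change in $S$ with $SV$ held fixed.

The pair $(SV,S)$ has density $f(v,s)=f_s(v)\mathbf 1_{[1,2]}(s)$, where $f_s(v)=s^{-n}e^{-\pi\|v\|^2/s^2}$. The event $I=i$ corresponds to

$$D_i=\big\{(v,s):s>0,\ \gamma\langle w,v\rangle/s+\zeta\in[i-\tfrac12,i+\tfrac12)\big\}.$$

By (A.2), the $L^1$ distance between the two laws restricted to $\{I=i\}$ is at most

$$\int|f(v,s-h)-f(v,s)|+\int f(v,s)\,\big|\mathbf 1_{D_i}(v,s-h)-\mathbf 1_{D_i}(v,s)\big|. \tag{A.3}$$

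We have $\partial_sf_s=f_s\,(-n/s+2\pi\|v\|^2/s^3)$, so $\|\partial_sf_s\|_1\le2n$ on $[1,2]$. The endpoints of $[1,2]$ contribute at most $2|h|$. The first integral is therefore at most $(2n+2)|h|$.

Under $f$, the variable $G=\gamma\langle w,v\rangle/s$ is independent of $s$ and has density at most one. The two indicators in the second integral test whether $G$ lies in $[i-\zeta-\frac12,i-\zeta+\frac12)$ and in its dilation by $1-h/s$. Since $|i-\zeta|\ge\frac12$, the symmetric difference of these intervals has length at most

$$2|h|\big(|i-\zeta|+\tfrac12\big)\le4k\delta .$$

So (A.3) is $O(n\delta)$. Sum over $0<|i|\le n$. The two vectors agree on $\{I=0\}$, and $\mathbb P(|I|>n)\le\mathbb P(|G|\ge n)=e^{-\Omega(n)}$. This proves (A.1). The same bound holds with $Z$ in place of $B$.

**Step 3: a different clean label.** On $\{I\ne0\}$, the vector $\xi^\circ$ depends only on $(V,\zeta,S)$, which is independent of $B$. On this event $Z$ is therefore independent of $\xi^\circ$ and has law $Kp=Kq$.

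Let $Y^\circ=B$ on $\{I=0\}$, and draw $Y^\circ\sim q$ afresh otherwise. Passing $Y^\circ$ through $K$ gives exactly the law of $(\xi^\circ,Z)$.

**Step 4: the logistic model.** Put

$$T=\langle(\gamma w,-1),\xi^\circ\rangle=S(I-\zeta)+\delta B\,\mathbf 1\{I=0\}.$$

Because the supports of $p$ and $q$ are disjoint, we can define

$$s_y=\begin{cases} n\{1-4(T/\delta-y)^2\},&p_y>0,\\ \log q_y,&q_y>0,\\ -n,&\text{otherwise.}\end{cases}$$

These scores are quadratic in $\xi^\circ$. When $\|\xi^\circ\|_\infty\le n$, no clipping occurs, so they are affine functions of $\Phi(\xi^\circ)$ with coefficients $n^{O(A)}$. Let $P_w$ be the logistic law with these affine scores and covariate $\Phi(\xi^\circ)$.

With probability $1-e^{-\Omega(n)}$, both $\|\xi^\circ\|_\infty\le n$ and $|\zeta|\le\delta/8$. On this event there are two cases.

- If $I=0$, then $|T/\delta-B|\le\frac14$. Hence $s_B\ge3n/4$ and all other scores are nonpositive.
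- If $I\ne0$, then $|T|\ge\frac12$. Hence all scores outside the support of $q$ are at most $-n$.

The posterior is thus within $e^{-\Omega(n)}$ of $e_B$ in the first case and of $q$ in the second. Since $B$ and $I$ are independent, this proves part 3.

It also couples the logistic label to $Y^\circ$ with error probability $e^{-\Omega(n)}$. Together with Step 3 and (A.1), this proves part 2. If $q$ is a point mass, the highest-scoring label equals $Y^\circ$ on the same event. ∎

### A.3 Proof of Theorem 3.3

**Part 1.** We have $\theta^\pm=\mathbb E\,g^\pm_{L(X)}(Z)$. Estimate these two bounded means and widen the interval by Hoeffding margins.

**Part 2.** By symmetry, assume that $\varphi=\varphi_L^-$ is not affine, and use the constant predictor with loss $L$. Put $L'_y=\varphi(c_y)\le L_y$.

Convexity gives $\varphi(Kp)\le L'^\top p$ for every $p$, and equality for every $p$ would make $\varphi$ affine. Choose a rational $p$ with strict inequality, and a rational minimizer $q$ in its fiber. Then $L'^\top p>L^\top q$.

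Subtract the coordinatewise minimum $p\wedge q$ from both vectors. This preserves $Kp=Kq$ and, since $L'\le L$, does not decrease the gap. After normalizing, we obtain rational $p,q$ with disjoint supports, a common image $r_0$, and

$$\kappa:=L'^\top p-\varphi(r_0)\ge L'^\top p-L^\top q>0 .$$

Suppose the stated audit exists. Take $d=\lceil n^{\max(3,1/\eta)}\rceil$, so that $d^{-\eta}\le1/n$. The audit uses at most $n^A$ samples for some integer $A$. Apply Proposition 3.5 with this $A$, pad the covariates with zeros, and run the audit. Declare "planted" if

$$\ell>\varphi(r_0)+1/n .$$

The total variation error over the whole sample is $O(1/n)$.

In the planted case, $P_w\in\mathcal M_d$ for large $n$. By part 3 of the proposition and the Lipschitz property of $\varphi$,

$$\theta^-(P_w)\ge\varphi(r_0)+\frac{\kappa}{3\sqrt n}-e^{-\Omega(n)} .$$

Sharpness makes the test accept with probability at least $0.9-o(1)$.

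In the null case, let $q^*$ attain $\varphi(r_0)$. Use constant scores $\log q_y^*$ on its support and $-n$ elsewhere, with the covariate law from part 1 of the proposition. This law belongs to $\mathcal M_d$. Its observable law is within $e^{-\Omega(n)}$ of the independent law in that part, and its risk is at most $\varphi(r_0)+e^{-\Omega(n)}$. Honesty makes the test accept with probability at most $0.1+o(1)$.

The advantage is at least $0.8-o(1)$, contradicting Assumption 2.1.

**Part 3.** Write $\sigma_{yj}=(1+e^{s_j-s_y})^{-1}$. Then

$$p_x(y)=\Big(1+\sum_{j\ne y}(\sigma_{yj}^{-1}-1)\Big)^{-1}.$$

The derivative with respect to $\sigma_{yj}$ is $p_x(y)^2/\sigma_{yj}^2\le1$. Each $\sigma_{yj}$ is a monotone transform of an affine function, so it ranges over a VC-subgraph class of dimension $O(d)$.

The squared losses $\|e_Z-Kp_X\|^2$ therefore have uniform entropy $O(d\log(2/t))$ at scale $t$. Their expected uniform deviation on $m$ samples is $O(\sqrt{d/m})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Approximate least squares gives $\widehat r$ with $\mathbb E\|\widehat r_X-r_X\|^2=O(\sqrt{d/m})$.

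Optimality in (2.2) implies

$$a(\widehat r,L)^\top r\ge\varphi_L^-(r)-2C_K\|\widehat r-r\|_1 .$$

With $m=O(d\varepsilon^{-4})$, Markov's inequality shows that the fitted lower and upper certificates are both within $\varepsilon/2$ of optimal with probability $0.95$. Average them on a fresh sample and add Hoeffding margins. They are feasible whatever the true law is, so the audit is honest over all laws. ∎

### A.4 Proof of Corollary 3.6

Write $r_0=c_{y^*}=Kp$, with $p$ rational and supported on labels whose columns differ from $r_0$. Apply the highest-score version of Proposition 3.5 with $q=e_{y^*}$ and with $d$ as in A.3. Choose $A$ large enough to cover the learner's sample and $n^2$ further observations.

Fix $y$ with $p_y>0$ and put $g=c_y-r_0$. Given the learned classifier $\widehat h$, average

$$\mathbf 1\{\widehat h(X)=y\}\,\big(g(Z)-g^\top r_0\big)$$

over the further observations. Under the independent null law its mean is zero. Under $P_w$, clean error at most $1/n$ makes its mean at least

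$$\mu p_y\|g\|^2-O(1/n)=\Omega(n^{-1/2}).$$

The sampling error is of order $1/n$. Thresholding the average therefore contradicts Assumption 2.1. ∎

### A.5 Proof of Theorem 4.1

For a minimizer $g$ in (4.1), $|\mathbb E\,g(Z)-R|\le\omega/2$. Hoeffding's inequality gives the first claim.

Norm duality gives

$$\omega=\max\{L^\top h:Kh=0,\ \|h\|_1\le2\}.$$

Every vector in the kernel of $K$ has coordinate sum zero. If $\omega>0$, the positive and negative parts of a maximizer are thus probability vectors $p^+,p^-$, with a common image $r_0$ and $L^\top(p^+-p^-)=\omega$. If $\omega=0$, take any rational $p^+=p^-$.

Write $r_0=\sum_y\nu_yc_y$ as a rational mixture of vertex columns. Let $\psi$ take the value $y$ on an arc of length $\nu_y$. Since the columns are distinct, the fiber over a vertex $c_y$ is $\{e_y\}$. This proves part 1.

Put $\gamma=2\sqrt d$. The variable $\gamma\langle w,X\rangle$ modulo one has density at most two. If $\|w-w'\|\le\rho$, then for every $t>0$ the two label rules disagree with probability at most $4kt+\gamma\rho/t$. This is $O(\sqrt{\gamma\rho})$ for the best $t$.

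Take a $\rho$-net of the sphere with $\rho=c\varepsilon^2/\gamma$ and $c$ small. Its log-cardinality is $O(d\log(2d/\varepsilon))$. Each net point $w'$ gives a certificate

$$x\mapsto a\big(c_{\psi(\gamma\langle w',x\rangle)},L\big),$$

and one of them has value at least $R-\varepsilon/4$. Report the largest empirical value minus a simultaneous Hoeffding margin, and treat the upper limit in the same way. This proves part 2.

For part 3, take $n=d$ and map $(V,U)$ to $X=V$ and $Z\sim c_{\psi(U)}$. In the planted case, the noise changes the label with probability at most $2k\,\mathbb E|\zeta|\le2k\beta$. Choose an inverse-polynomial $\beta$ for which this error is $o(1)$ over the audit's whole sample.

In the null case, $Z\sim r_0$ is independent of $X$. Both constant posteriors $p^+$ and $p^-$ generate this law. With probability at least $1-2\alpha$, the interval contains both risks and so has length at least $\omega$. By Assumption 2.1, the probability of this length event changes by $o(1)$ in the planted case. ∎

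### A.6 Proof of Theorem 5.1

We maintain a simulated posterior $p^t_x$, starting from the uniform distribution. Put

$$r_x^t=Kp_x^t,\qquad a_x^t=a(r_x^t,L(x)),\qquad \theta_t=\mathbb E[(a_X^t)^\top r_X^t],\qquad v_t=v_P(a^t).$$

A simulated observation has $X\sim P_X$ and $Z\sim r_X^t$. Some clean law of risk $\theta_t$ generates such observations. Honesty therefore gives

$$\mathbb E_{\rm sim}[\ell]\le\theta_t+\alpha. \tag{A.4}$$

Given a bounded map $x\mapsto g_x\in\mathbb R^J$, update by $p_x^{t+1}(y)\propto p_x^t(y)e^{c_y^\top g_x}$. The potential $\mathbb E\,\mathrm{KL}(p_X\|p_X^t)$ is nonnegative and starts at most $\log k$. By Jensen's inequality, the update decreases it by at least

$$\Lambda(g)=\mathbb E_X\Big[g_X^\top r_X-\log\sum_zr_X^t(z)e^{g_X(z)}\Big].$$

Fix $\lambda\in(0,1]$. In each round, a fair coin selects one of two updates.

**Certificate update.** Take $g=-(\lambda/m)a^t$. Hoeffding's lemma gives

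$$\Lambda(g)\ge\frac\lambda m\Big(\theta_t-v_t-\frac{C_K^2\lambda}{2}\Big). \tag{A.5}$$

**Audit update.** For observations $o_1,\dots,o_i$, define

$$H_i(o_1,\dots,o_i)=\log\mathbb E\exp\{\lambda\,\ell(o_1,\dots,o_i,\widetilde O_{i+1},\dots,\widetilde O_m)\}.$$

The expectation is over simulated observations $\widetilde O_j$ and the audit's coins. Draw $i$ uniformly from $[m]$, draw fresh real observations $O_1,\dots,O_{i-1}$, and put

$$g_x(z)=H_i(O_1,\dots,O_{i-1},(x,z)).$$

Concavity of the logarithm gives $\Lambda(g)\ge\mathbb E_{O_i}H_i-H_{i-1}$, where $O_i$ is real. Averaging over $i$ and the real observations makes these differences telescope.

Jensen's inequality gives $\mathbb EH_m\ge\lambda\mathbb E_P[\ell]$. Hoeffding's lemma and (A.4) give $H_0\le\lambda(\theta_t+\alpha)+\lambda^2/8$. Hence

$$\mathbb E\Lambda(g)\ge\frac\lambda m\Big(\mathbb E_P[\ell]-\theta_t-\alpha-\frac\lambda8\Big). \tag{A.6}$$

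To implement this update, replace the expectation in $H_i$ by an average over $M=\lceil(2Jm/\lambda)^2\rceil$ independent suffixes and coin sequences. Since $e^{\lambda\ell}\in[1,1+2\lambda]$, each value $g_x(z)$ has mean absolute error at most $\lambda/\sqrt M$. The integrand of $\Lambda$ is 2-Lipschitz in the sup norm. The loss in (A.6) is therefore at most $2J\lambda/\sqrt M\le\lambda^2/m$.

**Combining the updates.** When (A.5) and (A.6) are averaged, $\theta_t$ cancels. With $C=9/8+C_K^2/2$, the conditional expected decrease of the potential is at least

$$\frac{\lambda}{2m}\big(\mathbb E_P[\ell]-\alpha-v_t-C\lambda\big).$$

After $N$ rounds, return $\widehat a=N^{-1}\sum_{t\le N}a^t$. It is a certificate by convexity, and summing the decreases gives

$$\mathbb E\,v_P(\widehat a)\ge\mathbb E_P[\ell]-\alpha-C\lambda-\frac{2m\log k}{\lambda N}.$$

Take $\lambda=\varepsilon/(2C)$ and $N=\lceil4m\log k/(\lambda\varepsilon)\rceil$. This proves (5.1) with at most $mN=O(m^2/\varepsilon^2)$ real labels.

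Store all prefixes, simulated suffixes and coins. Evaluating $p^t$ at one covariate then takes at most $tMJ$ audit calls. Each round needs at most $mM$ such evaluations, so the total cost is polynomial. ∎

### A.7 Proof of Proposition 5.2

Since $\varphi=\varphi_L^-$ is piecewise linear and not affine, it has a kink at some $r_0$ in the relative interior of $F$. Choose feasible dual vectors $a-b$ and $a+b$ that are both optimal at $r_0$ and differ as functions on $F$. Then $b^\top r_0=0$ and $a^\top r_0=\varphi(r_0)$. For all $r\in F$,

$$\varphi(r)\ge a^\top r+|b^\top r|\ge a^\top r+\frac{(b^\top r)^2}{\|b\|_\infty}. \tag{A.7}$$

Choose $h$ with $r_0\pm h\in F$ and $b^\top h\ne0$, and set $4\kappa=(b^\top h)^2/\|b\|_\infty$.

Let $X$ be uniform on $[N]$, and let $Q\le\theta^-$ be the mean of the right side of (A.7) at $r_X$. An unbiased estimator of $Q$ is

$$\widehat Q=\frac1m\sum_ia(Z_i)+\frac{N}{\|b\|_\infty}\binom m2^{-1}\sum_{i<j}\mathbf 1\{X_i=X_j\}\,b(Z_i)b(Z_j).$$

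The pair kernel has bounded conditional mean and second moment $O(N)$. Thus $\mathrm{Var}(\widehat Q)=O(1/m+N/m^2)$.

Take $N=\lfloor c'm^2\rfloor$, with $c'$ small enough that this variance is at most $\alpha\kappa^2$ for large $m$. Report $u=1$ and $\ell=\widehat Q-\kappa$, clipped to $[0,1]$. Chebyshev's inequality gives honesty. Since $Q\le1$,

$$\mathbb E[\ell]\ge Q-\kappa-\mathbb E|\widehat Q-Q|\ge Q-2\kappa .$$

Now take $r_x=r_0+\sigma_xh$ with independent uniform signs $\sigma_x$. Averaged over the signs, $\mathbb E[\ell]\ge\varphi(r_0)+2\kappa$.

A learner with at most $\kappa N$ labeled observations sees labels at no more than a fraction $\kappa$ of the covariate values. At any other value, $\sigma_x$ is independent of its output, so the certificate has mean value at most $\varphi(r_0)$ there. At the values it has seen, the certificate has value at most one. Its average value is therefore at most $\varphi(r_0)+\kappa$, and some choice of signs gives the claimed gap. ∎
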